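# Topological sensitivity of the compliance robustness under distributed and non-compact uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the stability radius of an elastic structure responds to a small elastic inclusion, of volume proportional to $t$, placed at an interior point near which the coefficients are constant. The uncertain load is the sum of a compact part and a prestress bounded in $L^2$. Without prestress, we prove the topological derivative formula of Amstutz and Ciligot-Travain at almost every such point, with no differentiability assumption on the compliance operator. With prestress, that formula fails in general, and the radius jumps exactly when the Lagrange multiplier exceeds a threshold attached to the inclusion. If the nominal load and the compact part are regular near the point, we obtain three expansions. Below the threshold, the derivative is given by the polarization tensor of shifted materials. Above it, we compute the correction of order $t^{1/2}$. At the threshold, if the multiplier is interior to its admissible interval, we compute the term of order $t^{2/3}$. A single example exhibits the three regimes.

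## Introduction

Consider an elastic structure carrying the load $f+B\xi$, where $f$ is known and the uncertain parameter $\xi$ belongs to a Hilbert space. Let $\mathcal C(\xi)$ be the compliance. Robustness can be measured by the largest compliance over a ball of parameters [4, 5], or by the stability radius $\sqrt{2J}$, where
$$J=\inf\left\{\tfrac12\|\xi\|^2:\ \mathcal C(\xi)\ge\alpha\right\}$$
and $\alpha$ is the largest acceptable compliance. Topology optimization by topological derivatives [13] requires the value $J_\rho$ taken by $J$ once an inclusion of size $\rho$ has been inserted. We set $t=\rho^N$, where $N$ is the dimension.

Amstutz and Ciligot-Travain [3, Theorem 4.3] computed the derivative of $J_\rho$ with respect to $t$. Their rule is to freeze a critical load, differentiate its compliance, multiply by the Lagrange multiplier, and minimize over the critical loads. They assume that $B$ is compact and injective, that $f$ is in its range, and that the compliance operator has an expansion in $t$ which makes it differentiable in norm [3, Assumption 4.1]. Gangl, Komann, Krenn and Ulbrich [8] later obtained a rule of the same kind in nonlinear magnetostatics, for finitely many uncertain parameters.

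These hypotheses suit loads applied away from the inclusion. The differentiability assumption, however, already fails for uncertain body forces in $L^2$ (Section 6.1). Compactness fails for an uncertain temperature field or prestress. In this paper $B$ is the sum of an arbitrary compact operator and a prestress operator, and the frozen-load rule is then no longer correct.

To describe what replaces it, let $\psi$ be the dual function and $\bar m$ its maximizer, so that $J=\psi(\bar m)$. We attach to the inclusion a threshold $\sigma\in(0,\infty]$, which is infinite in the compact case. We prove the following.

1. One always has $J_\rho\to\psi(\min(\bar m,\sigma))$. Thus the radius jumps if and only if $\bar m>\sigma$ (Theorem 4.1).
2. Let $\bar m<\sigma$, and assume either local regularity of the data or a Fredholm and Lebesgue point condition. Then the topological derivative exists. It involves the polarization tensor of the materials $H-\bar mM$, where $H$ is Hooke's tensor and $M$ is the weight of the prestress (Theorem 4.5). For compact $B$ this gives the formula of [3] almost everywhere, with no further hypothesis on the loads (Corollary 4.6).
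3. For locally regular data, we compute the term of order $t^{1/2}$ when $\bar m\ge\sigma$, provided the shifted background material is strongly elliptic (Theorem 5.2). If $\bar m=\sigma$ is interior to the dual interval, this term vanishes and we compute the term of order $t^{2/3}$ (Theorem 5.3).

We work in the setting to which the abstract theorem of [3] is applied there: the inclusion is elastic rather than void, and the coefficients are constant near it. The nominal load and the compact part of $B$ do not depend on the inclusion. If $\bar m=\sigma$ and the shifted background is not strongly elliptic, we obtain only the limit.

Several ingredients are borrowed. The use of a nonlinear energy of the displacement comes from de Gournay, Allaire and Jouve [5]. The duality is that of trust-region problems [14]; see [3, 9] for Hilbert spaces. Polarization tensors are classical [1, 2], and topological derivatives for a fixed load without continuity of the gradients were studied by Wachsmuth [16]. That a corrector can add a term to the derivative of a minimax value is a theme of Delfour's work [6]. The threshold $\sigma$ is a stability limit of the kind studied for negative-stiffness inclusions [7, 11]. The exponent $2/3$ reflects a quartic degeneracy like that of borderline trust-region problems [10].

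Section 1 fixes the setting. Section 2 expresses $J$ through displacements and introduces the threshold. Section 3 contains the local estimates. The limit and the derivative are obtained in Section 4, and the fractional expansions in Section 5, which ends with the worst-case compliance. Section 6 gives examples, and Appendix A proves the duality statement.

## 1. General setting

Let $D\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Let $V$ be the space of fields in $H^1(D)^N$ that vanish on a given nonempty relatively open part of $\partial D$. We write $e(u)$ for the symmetric gradient. By Korn's inequality, $\|u\|:=\|e(u)\|_{L^2(D)}$ is equivalent to the $H^1$ norm on $V$. A *tensor* is a self-adjoint linear map on the space $\mathbb S$ of symmetric matrices. We identify a symmetric bilinear form $q$ with its operator, and write $q[u]=q(u,u)$.

The design is a bounded, measurable, uniformly positive definite tensor field $H$, for instance a solid phase completed by a weak phase. We set
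$$a(u,v)=\int_DHe(u):e(v).$$
Let $M$ be a bounded, measurable, positive semidefinite tensor field, and let $B_c$ be a compact operator from a Hilbert space $\mathcal H_c$ into $V'$. For $\xi=(\tau,\xi_c)\in L^2(D;\mathbb S)\times\mathcal H_c$, define
$$\langle B\xi,v\rangle=\int_DM^{1/2}\tau:e(v)+\langle B_c\xi_c,v\rangle .$$
The operator $B$ will enter through the form
$$b(u,v):=\langle B^*u,B^*v\rangle=\int_DMe(u):e(v)+k(u,v),\qquad k=B_cB_c^* .$$
The form $k$ is compact and nonnegative. We assume $b\ne0$. Given $f\in V'$, we put
$$\mathcal C(\xi)=\tfrac12\langle f+B\xi,a^{-1}(f+B\xi)\rangle,\qquad J=\inf_{\mathcal C(\xi)\ge\alpha}\tfrac12\|\xi\|^2,$$
where $\alpha>\mathcal C(0)$ is fixed.

We take the point of perturbation as origin, and denote by $D_r$ the ball of radius $r$ about it. Throughout, we assume that $\overline{D_{r_0}}\subset D$ and that $H$ and $M$ equal constant tensors $H_0$ and $M_0$ on $D_{r_0}$. Let $\omega$ be a measurable subset of the unit ball with $|\omega|>0$. The perturbation replaces $(H,M)$ on $\rho\omega$ by constant tensors $(H_1,M_1)$, with $H_1$ positive definite and $M_1$ positive semidefinite. It leaves $f$, $B_c$ and $\alpha$ unchanged. Perturbed objects carry a subscript $\rho$, and $t=\rho^N$. The *compact case* is $M=0$, $M_1=0$.

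## 2. Expression of the stability radius

### 2.1. Reduction to displacements

For $u\in V$ and $m\ge0$ set
$$g(u)=\alpha-\langle f,u\rangle+\tfrac12a[u],\qquad L_m=a-mb,\qquad \Phi_m(u)=\alpha-\langle f,u\rangle+\tfrac12L_m[u],$$
and
$$j(u)=\frac{g(u)^2}{2b[u]},\qquad \pi_m(u)=\frac{\big(\Phi_m(u)-\frac m2b[u]\big)^2}{2b[u]} .$$
Both quotients are $+\infty$ when $b[u]=0$. Note that $g\ge\alpha-\mathcal C(0)>0$.

**Lemma 2.1.** *We have $J=\inf_Vj$ and, for every $m\ge0$,*
$$j=m\Phi_m+\pi_m.\tag{2.1}$$

*Proof.* Since $\mathcal C(\xi)=\max_u\big(\langle f+B\xi,u\rangle-\frac12a[u]\big)$, we have $\mathcal C(\xi)\ge\alpha$ if and only if $\langle\xi,B^*u\rangle\ge g(u)$ for some $u$. For a given $u$ this requires $b[u]>0$, and the shortest such $\xi$ is $g(u)B^*u/b[u]$. This proves the first claim. For the second, expand $(g-mb)^2$ and use $\Phi_m=g-\frac m2b$. □

### 2.2. Dual formulation

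Let $m_*=\sup\{m:L_m\ge0\}\in(0,\infty)$. For $m<m_*$ the form $L_m\ge(1-m/m_*)a$ is coercive, and we set $u_m=L_m^{-1}f$. Define
$$\psi(m)=m\inf_V\Phi_m\quad(0\le m\le m_*),\qquad U_m=\{u:\ L_mu=f,\ m^2b[u]\le2\psi(m)\}.$$
The following form of trust-region duality is proved in Appendix A.

**Proposition 2.2.** *The function $\psi$ is concave and has a unique maximizer $\bar m\in(0,m_*]$. It is continuous on $[0,\bar m]$, and $J=\psi(\bar m)$. It is smooth on $[0,m_*)$, where*
$$\psi'(m)=\Phi_m(u_m)-\tfrac m2b[u_m].\tag{2.2}$$
*If $\bar m<m_*$, then $\psi''(\bar m)<0$. For $0<m\le\bar m$ the set $U_m$ is nonempty and weakly compact. If $L_{\bar m}$ is Fredholm, some $u\in U_{\bar m}$ satisfies $\bar m^2b[u]=2J$.*

We define the set of *critical states* by
$$U=\begin{cases}\{u:\ L_{\bar m}u=f,\ \bar m^2b[u]=2J\}&\text{if }L_{\bar m}\text{ is Fredholm},\\ \{u:\ L_{\bar m}u=f,\ \bar m^2b[u]\le2J\}&\text{otherwise.}\end{cases}$$
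The first case occurs whenever $B$ is compact or $\bar m<m_*$. By (2.1), $U$ is then the set of minimizers of $j$. By the proof of Lemma 2.1, the critical loads are then the vectors $\xi=\bar mB^*u$ with $u\in U$, and $u=a^{-1}(f+B\xi)$. The multiplier denoted by $\bar\mu$ in [3] is $-\bar m$.

### 2.3. The problem in the whole space

Let $X$ be the completion of $C_c^\infty(\mathbb R^N)^N$ for $\|w\|=\|e(w)\|_{L^2(\mathbb R^N)}$. It consists of the fields with square integrable gradient, modulo constants. Let $(H^\omega,M^\omega)$ equal $(H_1,M_1)$ in $\omega$ and $(H_0,M_0)$ outside. On $X$ we set
$$a^\omega[w]=\int_{\mathbb R^N}H^\omega e(w):e(w),\qquad b^\omega[w]=\int_{\mathbb R^N}M^\omega e(w):e(w),\qquad L^\omega_m=a^\omega-mb^\omega .$$
The *threshold* of the inclusion is
$$\sigma=\sup\{m:\ L^\omega_m\ge0\}\in(0,\infty].$$
For $m<\sigma$ we have $L_m^\omega\ge(1-m/\sigma)a^\omega$.

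Let $\sigma_0$ be the number defined in the same way with no inclusion. By Plancherel's theorem, $0\le m<\sigma_0$ means that $H_0-mM_0$ is strongly elliptic in the sense of Legendre and Hadamard. A test field can be translated away from $\omega$, or rescaled into $D_{r_0}$. Since $k\ge0$, this gives
$$\sigma\le\sigma_0,\qquad m_*\le\sigma_0 .$$

For $F\in L^2(\omega;\mathbb S)$ put
$$\Delta_m=(H_1-mM_1)-(H_0-mM_0),\qquad \ell_m(F,w)=\int_\omega\Delta_mF:e(w).$$
For $m<\sigma$ and $E\in\mathbb S$ define
$$\Lambda_m(F)=-\min_{w\in X}\big(L^\omega_m[w]+2\ell_m(F,w)\big),\qquad \mathbb P_m[E]=|\omega|\,\Delta_mE:E-\Lambda_m(E).$$
Thus $\mathbb P_0$ is the usual polarization tensor, and $\mathbb P_m$ is that of the shifted materials $H_i-mM_i$. When $\sigma<\infty$, we also define
$$\kappa(E)=\max\{\ell_\sigma(E,w)^2:\ w\in\ker L^\omega_\sigma,\ b^\omega[w]\le1\}.$$
The maximum exists because $a^\omega=\sigma b^\omega$ on the kernel.

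**Lemma 2.3.** *Let $\sigma<\infty$. Then $\delta\Lambda_{\sigma-\delta}(F)\le C\|F\|^2$ for $0<\delta\le\sigma$, and $\delta\Lambda_{\sigma-\delta}(E)\to\kappa(E)$ as $\delta\downarrow0$.*

*Proof.* Give $X$ the inner product $a^\omega$. Then $b^\omega$ is represented by an operator $S$ with $0\le S\le1/\sigma$, and $\ell_m(F,\cdot)$ by a vector $y_m$ that is affine in $m$. We have $\Lambda_m(F)=a^\omega((I-mS)^{-1}y_m,y_m)$. By the spectral theorem, the operators $\delta(I-(\sigma-\delta)S)^{-1}$ have norm at most $\sigma$ and converge strongly to $\sigma\Pi$, where $\Pi$ is the orthogonal projection onto $\ker L_\sigma^\omega$. For $F=E$ we have $\sigma a^\omega[\Pi y_\sigma]=\kappa(E)$. □

## 3. Localization near the inclusion

### 3.1. Notation

For $r\le r_0$ let $Z_r=H^1_0(D_r)^N\subset V$, and set
$$\eta(r)=\sup\{k[z]:\ z\in Z_r,\ \|z\|\le1\}.$$
A bounded sequence whose supports shrink to a point converges weakly to zero. Since $k$ is compact, $\eta(r)\to0$ as $r\to0$.

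In each proof below, $r$ is fixed first and then $\rho\to0$. The constants $c,C>0$ may depend on $r$, but not on $\rho$. For $\rho<r$, $u\in V$ and $z\in Z_r$, set
$$(T_\rho u)(y)=e(u)(\rho y)\quad(y\in\omega),\qquad z^\sharp(y)=\rho^{N/2-1}z(\rho y)\quad(y\in\mathbb R^N).$$
Then $\|z^\sharp\|=\|z\|$, $e(z^\sharp)=\sqrt t\,T_\rho z$ on $\omega$, and
$$L_{m,\rho}[u]=L_m[u]+t\int_\omega\Delta_mT_\rho u:T_\rho u,\qquad L_{m,\rho}[z]=L^\omega_m[z^\sharp]-mk[z].\tag{3.1}$$

Fix $m^+<\sigma_0$. We take $r$ small enough for $L_m$ to be coercive on $Z_r$, uniformly in $m\in[0,m^+]$. This is possible because $\eta(r)\to0$. For these $m$ let
$$Y_m=\{v\in V:\ L_m(v,z)=\langle f,z\rangle\ \ \forall z\in Z_r\},$$
and let $Y_m^0$ be the same set with $f=0$. By the Lax–Milgram lemma, every $u\in V$ splits uniquely as
$$u=v+z,\qquad v\in Y_m,\quad z\in Z_r,\qquad \|v\|+\|z\|\le C(1+\|u\|).$$

Suppose moreover that $0<m\le m_*$ and $L_m\bar u=f$. Then $\Phi_m(u)=\psi(m)/m+\frac12L_m[u-\bar u]$, and $v-\bar u\in Y^0_m$ is $L_m$-orthogonal to $z$. With (3.1), this gives our basic identity:
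$$\begin{aligned}\Phi_{m,\rho}(v+z)={}&\frac{\psi(m)}m+\frac12L_m[v-\bar u]+\frac12\big(L^\omega_m[z^\sharp]-mk[z]\big)\\&+\sqrt t\,\ell_m(T_\rho v,z^\sharp)+\frac t2\int_\omega\Delta_mT_\rho v:T_\rho v .\end{aligned}\tag{3.2}$$

### 3.2. Interior estimates

The next assumption is used only where it is mentioned.

**Assumption 3.1.** For some $p\in(N,\infty)$, the restriction of $f$ to $D_{r_0}$ is in $L^p$, and $u\mapsto(ku)|_{D_{r_0}}$ is a compact map from $V$ into $L^p(D_{r_0})^N$.

The condition on $k$ holds if $B_c$ describes loads supported outside $D_{r_0}$, such as boundary forces. For $N=2,3$ and $p<6$, it also holds for body forces in $L^2(D)^N$, by Rellich's theorem. It places no restriction on $M$.

We use two classical facts about a constant strongly elliptic tensor $A$ [12, Chapter 6]. First, for $2\le p<\infty$ and $v\in H^1(D_r)^N$,
$$\|v\|_{W^{2,p}(D_{r/2})}\le C\big(\|\operatorname{div}Ae(v)\|_{L^p(D_r)}+\|v\|_{H^1(D_r)}\big),$$
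where $C$ depends on $A$ only through its norm and its ellipticity constant. Second, $\operatorname{div}Ae(\cdot)$ has a fundamental matrix whose gradient is smooth away from $0$ and homogeneous of degree $1-N$.

**Lemma 3.2.** *Let $m\in[0,m^+]$.*

1. *If $h_n\rightharpoonup0$ in $V$ and $L_mh_n\to0$ in $Z_r'$, then $e(h_n)\to0$ in $L^2(D_{r/2})$. Moreover, $\sqrt t\,\|T_\rho h\|\le o(1)\|h\|$ uniformly in $h\in Y_m^0$.*
2. *Under Assumption 3.1, the $C^{0,1-N/p}(D_{r/2})$ norm of $e(v)$ is at most $C(1+\|v\|)$ for $v\in Y_m$, and at most $C\|v\|$ for $v\in Y^0_m$, with $C$ independent of $m$. Hence, along a weakly convergent sequence in $\bigcup_{m\le m^+}Y_m$, the strains converge uniformly on $D_{r/2}$.*

*Proof.* (1) Take $\chi\in C_c^\infty(D_r)$ equal to $1$ on $D_{r/2}$. Since $h_n\to0$ in $L^2$ and $k$ is compact, the product rule gives
$$L_m[\chi h_n]=L_m(h_n,\chi^2h_n)+o(1)\to0 .$$
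Coercivity on $Z_r$ yields $\chi h_n\to0$. In particular, $h\mapsto e(h)|_{D_{r/2}}$ is compact from $Y_m^0$ into $L^2$. The functions $|e(h)|^2$, for $h$ in the unit ball of $Y_m^0$, are therefore equi-integrable on $D_{r/2}$. Their integral over $\rho\omega$ is $t\|T_\rho h\|^2$.

(2) A field $v\in Y_m$ satisfies $-\operatorname{div}(H_0-mM_0)e(v)=f+mkv$ in $D_r$, and the same holds on $Y^0_m$ with $f=0$. Apply the $W^{2,p}$ estimate, Morrey's embedding and the Arzelà–Ascoli theorem. □

For later comparison, we record the classical expansion for a frozen load.

**Lemma 3.3.** *Let $u\in V$ and $f'=au$. If $T_\rho u\to E\in\mathbb S$ in $L^2(\omega)$, then*
$$\langle f',a^{-1}f'\rangle-\langle f',a_\rho^{-1}f'\rangle=t\,\mathbb P_0[E]+o(t).$$

*Proof.* By the principle of minimum energy, the left side is the minimum, over $h\in Y_0^0$ and $z\in Z_r$, of
$$a[h]+a^\omega[z^\sharp]+2\sqrt t\,\ell_0(F,z^\sharp)+t\int_\omega\Delta_0F:F,\qquad F=T_\rho(u+h).$$
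Taking $h=0$ and $z^\sharp=\sqrt t\,w$ with $w\in C_c^\infty$ gives the upper bound. Minimizing over $z^\sharp\in X$ and using Lemma 3.2(1) bounds the expression below by
$$a[h]+t\,\mathbb P_0[E]-o(t)-o(1)\big(\sqrt t\,\|h\|+\|h\|^2\big),$$
which is at least $t\,\mathbb P_0[E]-o(t)$. □

## 4. Topological derivative of the stability radius

### 4.1. The limit

The forms $a_\rho,b_\rho$ converge pointwise to $a,b$, and $\|a_\rho^{-1}f-u_0\|\le C\|e(u_0)\|_{L^2(\rho\omega)}\to0$. So for small $\rho$ we have $b_\rho\ne0$ and $g_\rho(u)\ge c(1+\|u\|^2)$. Section 2 therefore applies to the perturbed problem, and
$$j_\rho(u)\ge c\|u\|^2.\tag{4.1}$$
By (2.1) and Proposition 2.2, for all $m>0$ and $u\in V$,
$$m\inf_V\Phi_{m,\rho}\ \le\ J_\rho\ \le\max_{0\le m'\le m_{*,\rho}}m'\Phi_{m',\rho}(u).\tag{4.2}$$
The function maximized on the right is a concave polynomial in $m'$, with derivative $\Phi_{m',\rho}(u)-\frac{m'}2b_\rho[u]$.

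**Theorem 4.1.** *Let $\hat m=\min(\bar m,\sigma)$. Then $J_\rho\to\psi(\hat m)$. In particular, $J_\rho\to J$ if and only if $\bar m\le\sigma$.*

*Proof.* Let $0<m<\hat m$ and take $m^+=m$. Choose $r$ so that $L_m^\omega[z^\sharp]-mk[z]\ge c\|z\|^2$ on $Z_r$. Apply (3.2) with $\bar u=u_m$, and put $h=v-u_m$. Young's inequality and Lemma 3.2(1) give
$$\Phi_{m,\rho}(v+z)-\frac{\psi(m)}m\ge c\|h\|^2-Ct\|T_\rho v\|^2\ge c\|h\|^2-o(1)(1+\|h\|^2).$$
By (4.2), $\liminf J_\rho\ge\psi(m)$. Letting $m\uparrow\hat m$ gives the lower bound.

Since $j_\rho(u)\to j(u)$ whenever $b[u]>0$, we have $\limsup J_\rho\le J$. This settles the case $\bar m\le\sigma$.

Suppose $\sigma<\bar m$. For each $m>\sigma$ there is $w\in C_c^\infty$ with $L_m^\omega[w]<0$. For small $\rho$ it is of the form $z^\sharp$, and then $L_{m,\rho}[z]<0$ by (3.1). Hence $\limsup m_{*,\rho}\le\sigma$. Now (4.2) with $u=u_\sigma$ gives
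$$\limsup J_\rho\le\max_{0\le m\le\sigma}m\Phi_m(u_\sigma)=\psi(\sigma),$$
because the derivative of this concave polynomial at $\sigma$ is $\psi'(\sigma)>0$. □

### 4.2. Upper bound for the difference quotient

We say that $0$ is an *$L^2$-Lebesgue point* of $e(u)$ if $\rho^{-N}\int_{D_\rho}|e(u)-E|^2\to0$ for some $E\in\mathbb S$. We then write $E=e(u)(0)$.

**Assumption 4.2.** We have $\bar m<\sigma$, and at least one of the following holds.

- (a) Assumption 3.1 is satisfied.
- (b) $L_{\bar m}$ is Fredholm, and $0$ is an $L^2$-Lebesgue point of $e(u)$ for every solution of $L_{\bar m}u=f$.

In the rest of this section we take $m^+=\bar m$. In both cases $T_\rho u\to e(u)(0)$ for $u\in U$. Moreover $U$ is weakly compact, and $u\mapsto e(u)(0)$ is weakly continuous on $U$. This follows from Lemma 3.2(2) in case (a), and from finite dimension in case (b). We may thus define
$$\mathcal D=\frac{\bar m}2\min_{u\in U}\mathbb P_{\bar m}[e(u)(0)].$$

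**Lemma 4.3.** *Under Assumption 4.2, $\limsup(J_\rho-J)/t\le\mathcal D$.*

*Proof.* Write $m=\bar m$. Let $u\in U$, $E=e(u)(0)$ and $w\in C_c^\infty(\mathbb R^N)^N$. Define $z$ by $z^\sharp=\sqrt t\,w$. Then $z/\sqrt t\rightharpoonup0$, so $k[z]=o(t)$ and $b_\rho[u+z]=b[u]+o(\sqrt t)$. By (3.2) with $v=\bar u=u$,
$$m\Phi_{m,\rho}(u+z)=J+\frac{mt}2\Big(L^\omega_m[w]+2\ell_m(E,w)+|\omega|\Delta_mE:E\Big)+o(t).$$
It suffices to prove that
$$J_\rho\le m\Phi_{m,\rho}(u+z)+o(t),\tag{4.3}$$
since we can then minimize over $w$ and $u$. We have
$$\Phi_{m,\rho}(u+z)-\frac m2b_\rho[u+z]=\frac{2J-m^2b[u]}{2m}+o(\sqrt t).\tag{4.4}$$

If $m^2b[u]=2J$, then $\pi_{m,\rho}(u+z)=o(t)$, and (4.3) follows from (2.1).

If $m^2b[u]<2J$, then $L_m$ is not Fredholm. Weyl's criterion provides unit vectors $h_n\rightharpoonup0$ with $L_mh_n\to0$. By Lemma 3.2(1), $L_{m,\rho}[h_n]\to0$ for each fixed $\rho<r/2$. So $L_{m,\rho}$ is not coercive, and $m_{*,\rho}\le m$. By (4.4), the concave polynomial $m'\mapsto m'\Phi_{m',\rho}(u+z)$ increases on $[0,m]$ for small $\rho$. Now (4.3) follows from (4.2). □

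### 4.3. Lower bound for the difference quotient

**Lemma 4.4.** *Under Assumption 4.2, $\liminf(J_\rho-J)/t\ge\mathcal D$.*

*Proof.* Write $m=\bar m$, and fix $\bar u\in U$ and $\varepsilon\in(0,\frac12)$. Choose $r$ so that $mk[z]\le\varepsilon L_m^\omega[z^\sharp]$ on $Z_r$. We work along a sequence $\rho\to0$ that realizes the lower limit.

Take $v_\rho\in Y_m$ and $z_\rho\in Z_r$ with $j_\rho(v_\rho+z_\rho)\le J_\rho+t^2$. They are bounded by (4.1), so we may assume $v_\rho\rightharpoonup u$. Put
$$h_\rho=v_\rho-\bar u,\qquad F_\rho=T_\rho v_\rho,\qquad d_\rho=\pi_{m,\rho}(v_\rho+z_\rho).$$
By (2.1) and (3.2),
$$J_\rho+t^2-J\ge d_\rho+\frac m2\Big(L_m[h_\rho]+(1-\varepsilon)L^\omega_m[z_\rho^\sharp]+2\sqrt t\,\ell_m(F_\rho,z^\sharp_\rho)+t\int_\omega\Delta_mF_\rho:F_\rho\Big).\tag{4.5}$$
The left side is at most $Ct$ by Lemma 4.3. Young's inequality gives
$$d_\rho+L_m[h_\rho]+\|z_\rho\|^2\le Ct\,(1+\|F_\rho\|^2).\tag{4.6}$$

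*Step 1. We show that $F_\rho\to E:=e(u)(0)$.* In case (a) this follows from Lemma 3.2(2).

In case (b), write $v_\rho=v'_\rho+h'_\rho$, where $h'_\rho$ is the component of $h_\rho$ orthogonal to $\ker L_m$. Then $v'_\rho$ is bounded in the finite-dimensional affine space of solutions of $L_mv=f$, so $T_\rho v'_\rho$ is bounded. Also $h_\rho'\in Y_m^0$, and $\|h'_\rho\|^2\le CL_m[h_\rho]$ by the Fredholm property. Lemma 3.2(1) yields
$$t\|T_\rho h'_\rho\|^2\le o(1)L_m[h_\rho].$$
Inserting this in (4.6), we get $L_m[h_\rho]=O(t)$. Hence $T_\rho h_\rho'\to0$, $h'_\rho\to0$ and $v'_\rho\to u$. By finite dimension, $T_\rho v'_\rho\to E$.

*Step 2. We show that $u\in U$.* By Step 1, the left side of (4.6) is $O(t)$. Weak lower semicontinuity gives $L_m[u-\bar u]=0$, that is, $L_mu=f$.

Since $J_\rho\to J$ and $d_\rho\to0$, (2.1) shows that $\Phi_{m,\rho}(v_\rho+z_\rho)\to J/m$. The definition of $d_\rho$ then gives $m^2b_\rho[v_\rho+z_\rho]\to2J$. As $z_\rho\to0$ and $F_\rho$ is bounded, $m^2b[v_\rho]\to2J$. Thus $m^2b[u]\le2J$. If $L_m$ is Fredholm, then $L_m[h_\rho]\to0$ makes the convergence of $v_\rho$ strong, and equality holds.

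*Step 3.* In (4.5), drop $d_\rho$ and $L_m[h_\rho]$, and minimize over $z_\rho^\sharp\in X$. This gives
$$\liminf\frac{J_\rho-J}t\ge\frac m2\Big(|\omega|\Delta_mE:E-\frac{\Lambda_m(E)}{1-\varepsilon}\Big)\ge\mathcal D-m\varepsilon\max_{v\in U}\Lambda_m(e(v)(0)).$$
The last maximum is independent of $\varepsilon$ and $r$. Let $\varepsilon\to0$. □

### 4.4. Expression of the derivative

Lemmas 4.3 and 4.4 together give the main result of this section.

**Theorem 4.5.** *Under Assumption 4.2,*
$$J_\rho=J+t\,\frac{\bar m}2\min_{u\in U}\mathbb P_{\bar m}[e(u)(0)]+o(t).$$

**Corollary 4.6.** *In the compact case, let $O\subset D$ be an open set on which $H$ is locally constant. For almost every $\hat x\in O$, the inclusion $\hat x+\rho\omega$ satisfies*
$$J_\rho=J+t\,\frac{\bar m}2\min_{u\in U}\mathbb P_0[e(u)(\hat x)]+o(t).$$
*The exceptional set is independent of $\omega$ and $H_1$, and contains no point at which Assumption 3.1 holds.*

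*Proof.* Here $\sigma=\infty$, $\mathbb P_{\bar m}=\mathbb P_0$, and $L_{\bar m}=a-\bar mk$ is Fredholm. The solutions of $L_{\bar m}u=f$ span a finite-dimensional space. Lebesgue's differentiation theorem, applied to a basis, gives Assumption 4.2(b) at almost every $\hat x$. The last assertion is case (a). □

By Lemma 3.3 and the relation $\bar\mu=-\bar m$, this is the formula of [3, Theorem 4.3].

## 5. Expansions at and above the threshold

In Sections 5.1–5.3 we suppose that Assumption 3.1 holds, that $\sigma\le\bar m$, and that $\sigma<\sigma_0$. Since $\bar m\le m_*\le\sigma_0$, the last condition is automatic if $\sigma<m_*$, and in particular if $\sigma<\bar m$. We take $m^+=\sigma$.

### 5.1. Preliminaries

The form $L_\sigma^\omega$ is not coercive. However, a field on which it is small is close to a potential generated in $\omega$. Such a potential decays, and can be transplanted into $D_r$.

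**Lemma 5.1.** *There are a constant $C_0$, independent of $r$, and linear maps $G_\rho:X\to Z_r$ such that, uniformly in $w\in X$, $z\in Z_r$, $m\le\sigma$ and $v\in Y_m$,*
$$\|(G_\rho w)^\sharp-w\|\le C_0L^\omega_\sigma[w]^{1/2}+C\sqrt t\,\|w\|,\tag{5.1}$$
$$k[G_\rho w]\le o(\sqrt t)\|w\|^2,\tag{5.2}$$
$$|b_\rho(v,G_\rho w)|\le C\sqrt t\,|\log\rho|\,(1+\|v\|)\|w\|,\tag{5.3}$$
$$k[z]\le4C_0^2\eta(r)L^\omega_\sigma[z^\sharp]+o(\sqrt t)\|z\|^2.\tag{5.4}$$

*Proof.* Let $A=H_0-\sigma M_0$, and define $\tilde w\in X$ by
$$\int_{\mathbb R^N}Ae(\tilde w):e(\varphi)=-\int_\omega\Delta_\sigma e(w):e(\varphi)\qquad\forall\varphi\in X.$$
Then $\|\tilde w\|\le C\|w\|$ and $\int Ae(w-\tilde w):e(\varphi)=L^\omega_\sigma(w,\varphi)$. Strong ellipticity of $A$ and the Cauchy–Schwarz inequality for $L^\omega_\sigma\ge0$ give $\|w-\tilde w\|\le C_0L^\omega_\sigma[w]^{1/2}$.

We represent $\tilde w$ as the convolution of $1_\omega\Delta_\sigma e(w)$ with a kernel that is homogeneous of degree $1-N$ and smooth away from $0$. Thus
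$$|\tilde w(y)|+|y||\nabla\tilde w(y)|\le C|y|^{1-N}\|w\|\qquad(|y|\ge2).\tag{5.5}$$
The conjugate exponent $p'$ satisfies $(N-1)p'<N$. So Minkowski's inequality gives
$$\|\tilde w\|_{L^{p'}(|y|<R)}\le CR^{1-N+N/p'}\|w\|\qquad(R\ge2).$$

With $\chi$ as in Lemma 3.2 and $\rho<r/4$, set
$$\zeta(x)=(G_\rho w)(x)=\chi(x)\rho^{1-N/2}\tilde w(x/\rho).$$
By (5.5), $\|\zeta^\sharp-\tilde w\|\le C\sqrt t\,\|w\|$, which proves (5.1). By scaling, $\|\zeta\|_{L^{p'}}\le C\sqrt t\,\|w\|$. Hence $\zeta\rightharpoonup0$ in $V$ whenever $\rho\to0$ with $w$ bounded. Assumption 3.1 then gives $\|k\zeta\|_{L^p(D_r)}\le o(1)\|w\|$, and Hölder's inequality gives (5.2).

For (5.3), first note that $|k(v,\zeta)|\le C\sqrt t\,\|v\|\|w\|$. The Cauchy–Schwarz inequality on $D_{2\rho}$ and (5.5) outside it give
$$\|e(\zeta)\|_{L^1(D_{r/2})}\le C\sqrt t\,|\log\rho|\,\|w\|,\qquad\|e(\zeta)\|_{L^2(D_r\setminus D_{r/2})}\le C\sqrt t\,\|w\|.$$
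Since $|e(v)|\le C(1+\|v\|)$ on $D_{r/2}$ by Lemma 3.2(2), (5.3) follows.

Finally, $k[z]\le2k[G_\rho z^\sharp]+2\eta(r)\|z-G_\rho z^\sharp\|^2$. With (5.1) and (5.2), this gives (5.4). □

### 5.2. The term of order $t^{1/2}$

**Theorem 5.2.** *Suppose that Assumption 3.1 holds, $\sigma\le\bar m$ and $\sigma<\sigma_0$. Then*
$$J_\rho=\psi(\sigma)-\sqrt t\,\max_{v\in U_\sigma}\Big(\kappa\big(e(v)(0)\big)\big(2\psi(\sigma)-\sigma^2b[v]\big)\Big)^{1/2}+o(\sqrt t).$$
*In particular, if $\sigma<\bar m$, then $\psi(\sigma)<J$ and*
$$J_\rho=\psi(\sigma)-\sqrt{2\sigma\,\psi'(\sigma)\,\kappa\big(e(u_\sigma)(0)\big)\,t}+o(\sqrt t).$$

*Proof.* The maximum exists because $U_\sigma$ is weakly compact, $e(v)(0)$ is weakly continuous on it, and $b$ is weakly lower semicontinuous. If $\sigma<\bar m$, then $U_\sigma=\{u_\sigma\}$, and the second formula follows from the first by (2.2).

*Step 1: upper bound.* Let $v\in U_\sigma$ and $E=e(v)(0)$. Define $\theta\ge0$ by $\sigma^2(b[v]+\theta^2)=2\psi(\sigma)$. Choose $w_\rho\in X$ with
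$$b^\omega[w_\rho]=\theta^2,\qquad L^\omega_\sigma[w_\rho]\le t,\qquad\ell_\sigma(E,w_\rho)\le-\theta\sqrt{\kappa(E)} .$$
If $\kappa(E)>0$, a multiple of a maximizer in the definition of $\kappa(E)$ will do. If $\kappa(E)=0$, the first two conditions can be met by the definition of $\sigma$, and the third by a change of sign. The family $w_\rho$ is bounded, since $a^\omega=L_\sigma^\omega+\sigma b^\omega$.

Put $z=G_\rho w_\rho$. By (5.1), $\|z^\sharp-w_\rho\|=O(\sqrt t)$, so $L_\sigma^\omega[z^\sharp]=O(t)$. From (3.2) with $\bar u=v$, (5.2) and (5.3),
$$\Phi_{\sigma,\rho}(v+z)=\frac{\psi(\sigma)}\sigma+\sqrt t\,\ell_\sigma(E,w_\rho)+o(\sqrt t),\qquad b_\rho[v+z]=\frac{2\psi(\sigma)}{\sigma^2}+O(\sqrt t\,|\log\rho|).$$
Hence $\pi_{\sigma,\rho}(v+z)=O(t\log^2\rho)$, and (2.1) gives
$$J_\rho\le\psi(\sigma)-\sigma\theta\sqrt{\kappa(E)\,t}+o(\sqrt t).$$
Optimizing over $v$ gives the upper bound.

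*Step 2: lower bound.* Choose $r$ with $4C_0^2\sigma\eta(r)\le\frac12$, and fix $\bar u\in U_\sigma$. Take $v_\rho\in Y_\sigma$ and $z_\rho\in Z_r$ with $j_\rho(v_\rho+z_\rho)\le J_\rho+t$. They are bounded by (4.1). Along a sequence realizing $\liminf(J_\rho-\psi(\sigma))/\sqrt t$, we may assume that $v_\rho\rightharpoonup v$ and $w_\rho:=z_\rho^\sharp\rightharpoonup w$. By Lemma 3.2(2), $T_\rho v_\rho\to E:=e(v)(0)$.

Put $d_\rho=\pi_{\sigma,\rho}(v_\rho+z_\rho)$. From (2.1), (3.2) and (5.4),
$$J_\rho-\psi(\sigma)\ge d_\rho+\frac\sigma2L_\sigma[v_\rho-\bar u]+\frac\sigma4L^\omega_\sigma[w_\rho]+\sigma\sqrt t\,\ell_\sigma(E,w)-o(\sqrt t).\tag{5.6}$$
The left side tends to zero by Theorem 4.1. So do the first three terms on the right, since they are nonnegative. Therefore $L_\sigma v=f$ and $w\in\ker L_\sigma^\omega$. As in Step 2 of Lemma 4.4, $d_\rho\to0$ gives $\sigma^2b_\rho[v_\rho+z_\rho]\to2\psi(\sigma)$.

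By (5.1), $z_\rho-G_\rho w_\rho\to0$, so $b_\rho(v_\rho,z_\rho)\to0$ by (5.3). Also $b_\rho[v_\rho]=b[v_\rho]+O(t)$ and $b_\rho[z_\rho]\ge b^\omega[w_\rho]$. Lower semicontinuity yields
$$\sigma^2\big(b[v]+b^\omega[w]\big)\le2\psi(\sigma).$$
Thus $v\in U_\sigma$, and
$$\sigma\ell_\sigma(E,w)\ge-\sigma\sqrt{\kappa(E)b^\omega[w]}\ge-\Big(\kappa(E)\big(2\psi(\sigma)-\sigma^2b[v]\big)\Big)^{1/2}.$$
Inserting this in (5.6) completes the proof. □

### 5.3. The term of order $t^{2/3}$

If $\sigma=\bar m<m_*$, then $\psi'(\sigma)=0$ and the coefficient in Theorem 5.2 vanishes.

**Theorem 5.3.** *Suppose that Assumption 3.1 holds and $\sigma=\bar m<m_*$. Then*
$$J_\rho=J-\frac32\,|\psi''(\sigma)|^{1/3}\Big(\frac{\sigma\,\kappa(e(u_\sigma)(0))}2\Big)^{2/3}t^{2/3}+o(t^{2/3}).$$

*Proof.* Write $E=e(u_\sigma)(0)$, $\kappa=\kappa(E)$ and $\lambda=|\psi''(\sigma)|>0$. For a fixed $s>0$, set $\delta=st^{1/3}$ and $m=\sigma-\delta$. Then
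$$\psi(m)=J-\tfrac12\lambda\delta^2+o(\delta^2),\qquad\psi'(m)=\lambda\delta+o(\delta),$$
and $T_\rho u_m\to E$ by Lemma 3.2(2). We also have
$$\inf_{s>0}\Big(\frac{\lambda s^2}2+\frac{\sigma\kappa}{2s}\Big)=\frac32\lambda^{1/3}\Big(\frac{\sigma\kappa}2\Big)^{2/3}.\tag{5.7}$$

*Step 1: lower bound.* Fix $\varepsilon\in(0,1)$, and choose $r$ with $4C_0^2\sigma\eta(r)\le\varepsilon/2$. We have $L_m^\omega\ge L_\sigma^\omega$, $L^\omega_m\ge(\delta/\sigma)a^\omega$ and $\sqrt t=o(\delta)$. So (5.4) gives $mk[z]\le\varepsilon L^\omega_m[z^\sharp]$ on $Z_r$ for small $\rho$.

Let $v=u_m+h\in Y_m$. The forms $L_m\ge L_\sigma$ are uniformly coercive, and $\|T_\rho h\|\le C\|h\|$. Minimizing over $z^\sharp$ in (3.2), we obtain
$$\Phi_{m,\rho}(v+z)-\frac{\psi(m)}m\ge c\|h\|^2-\frac{t\,\Lambda_m(T_\rho v)}{2(1-\varepsilon)}-Ct(1+\|h\|^2).$$
As $\Lambda_m^{1/2}$ is a seminorm, Lemma 2.3 gives
$$\delta\Lambda_m(T_\rho v)\le\kappa+o(1)+C\|h\|+C\|h\|^2 .$$
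Since $t/\delta\to0$, the terms containing $h$ are absorbed by $c\|h\|^2$ at a cost $O(t^2/\delta^2)$. By (4.2),
$$\liminf\frac{J_\rho-J}{t^{2/3}}\ge-\frac{\lambda s^2}2-\frac{\sigma\kappa}{2(1-\varepsilon)s}.$$
Let $\varepsilon\to0$ and use (5.7).

*Step 2: upper bound.* If $\kappa=0$, it is enough to note that $J_\rho\le j_\rho(u_\sigma)=J+O(t)$.

Otherwise, take the minimizer $s$ in (5.7), which satisfies $\lambda s^3=\sigma\kappa/2$. Take $w\in\ker L_\sigma^\omega$ with $b^\omega[w]=1$ and $\ell_\sigma(E,w)=-\sqrt\kappa$. Set $\theta=\sqrt{\kappa t}/\delta$ and $z=\theta G_\rho w$. By (5.1), (5.2) and $L_m^\omega=L^\omega_\sigma+\delta b^\omega$,
$$L^\omega_m[z^\sharp]-mk[z]=\frac{\kappa t}\delta(1+o(1)),\qquad\sqrt t\,\ell_m(T_\rho u_m,z^\sharp)=-\frac{\kappa t}\delta(1+o(1)).$$
Then (3.2) and (5.3) give
$$\Phi_{m,\rho}(u_m+z)=\frac{\psi(m)}m-\frac{\kappa t}{2\delta}+o(t^{2/3}),\qquad b_\rho[u_m+z]=b[u_m]+\theta^2+o(t^{1/3}).$$
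By (2.2) and the choice of $s$,
$$\Phi_{m,\rho}(u_m+z)-\frac m2b_\rho[u_m+z]=\Big(\lambda s-\frac{\sigma\kappa}{2s^2}\Big)t^{1/3}+o(t^{1/3})=o(t^{1/3}).$$
Since $b[u_\sigma]=2J/\sigma^2>0$, it follows that $\pi_{m,\rho}(u_m+z)=o(t^{2/3})$. Thus (2.1) gives $J_\rho\le\psi(m)-\sigma\kappa t/(2\delta)+o(t^{2/3})$, which is the required bound. □

The only configuration of $\bar m$ and $\sigma$ not treated by Theorems 4.5, 5.2 and 5.3 is $\bar m=\sigma=\sigma_0$. There Theorem 4.1 gives continuity, and we claim no rate.

### 5.4. The worst-case compliance

Each expansion above yields one for $W_\rho(R)=\sup_{\|\xi\|\le R}\mathcal C_\rho(\xi)$.

**Corollary 5.4.** *In the setting of Section 1, let $\hat m=\min(\bar m,\sigma)$ and $R=\sqrt{2\psi(\hat m)}$. Then*
$$W_\rho(R)=\alpha-\frac{1+o(1)}{\hat m}\big(J_\rho-\psi(\hat m)\big).$$

*Proof.* Let $R_\rho(\alpha')$ be the stability radius at level $\alpha'$. By Lemma 2.1 it is an infimum of affine functions of $\alpha'$, hence concave. By Proposition 2.2 it is strictly increasing. Since
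$$W_\rho(R)=\sup_u\Big(\langle f,u\rangle-\tfrac12a_\rho[u]+R\sqrt{b_\rho[u]}\Big),$$
we have $W_\rho(R)\le\alpha'$ if and only if $R_\rho(\alpha')\ge R$.

By Theorem 4.1, $R_\rho$ converges pointwise near $\alpha$ to a function $\hat R$ with
$$\tfrac12\hat R(\alpha')^2=\max_{0\le m\le\min(\sigma,m_*)}\big(\psi(m)+m(\alpha'-\alpha)\big).$$
At $\alpha'=\alpha$ the unique maximizer is $\hat m$, so $\hat R(\alpha)=R$ and $\hat R'(\alpha)=\hat m/R>0$. Hence $\alpha_\rho:=W_\rho(R)$ tends to $\alpha$ and satisfies $R_\rho(\alpha_\rho)=R$.

For each $\varepsilon>0$ and small $\rho$, concavity places the slope of $R_\rho$ between $\alpha$ and $\alpha_\rho$ between its slopes on $[\alpha,\alpha+\varepsilon]$ and $[\alpha-\varepsilon,\alpha]$. Therefore $R-R_\rho(\alpha)=(\hat m/R+o(1))(\alpha_\rho-\alpha)$. Multiply by $(R+R_\rho(\alpha))/2$. □

## 6. Examples

### 6.1. Body forces

Consider the compact case with $B_c$ the embedding of $L^2(D)^N$ into $V'$. Corollary 4.6 applies at almost every point of $O$. It applies at every point of $O$ if $N\le3$ and $f$ is locally bounded there.

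On the other hand, [3, Assumption 4.1] fails whenever $\mathbb P_0\ne0$, for instance whenever $H_1-H_0$ is definite. Indeed, that assumption requires
$$\lim_{\rho\to0}t^{-1}\langle\xi_c,(a_\rho^{-1}-a^{-1})\xi_c\rangle$$
to be a bounded quadratic form on $L^2(D)^N$. Let $\varphi$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $E\in\mathbb S$ and small $\varepsilon$, set
$$u(x)=\varphi\Big(\frac{\log|x|}{\log\varepsilon}\Big)Ex,\qquad\xi_c=-\operatorname{div}H_0e(u).$$
The load $\xi_c$ is supported in $\{\varepsilon\le|x|\le\sqrt\varepsilon\}$ and is bounded by $C/(|x||\log\varepsilon|)$. So $\|\xi_c\|_{L^2}\to0$ as $\varepsilon\to0$. But by Lemma 3.3 the limit above equals $-\mathbb P_0[E]$ for every $\varepsilon$.

### 6.2. Failure of the frozen-load rule

Let $M_1=M_0$ be positive definite. Then $B$ is independent of $\rho$, and $\Delta_m=H_1-H_0$. Suppose that Assumption 3.1 holds and that $\bar m<\min(\sigma,m_*)$. The latter is true when $b[u_0]>0$ and $\alpha$ is close to $\mathcal C(0)$. There is then one critical load, whose strain at the origin is $E=e(u_{\bar m})(0)$.

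The frozen-load rule predicts the derivative $\frac{\bar m}2\mathbb P_0[E]$, whereas Theorem 4.5 gives $\frac{\bar m}2\mathbb P_{\bar m}[E]$. Let $w_E$ be the minimizer defining $\Lambda_0(E)$. Using it as a test field for $\Lambda_{\bar m}(E)$, we find
$$\mathbb P_{\bar m}[E]\le\mathbb P_0[E]-\bar m\,b^\omega[w_E].$$
If $(H_1-H_0)E\ne0$, then $\ell_0(E,\cdot)\neq0$, so $w_E\ne0$. The rule then strictly overestimates the derivative.

### 6.3. Uncertain temperature

Let $B_c=0$, and let $ME:E=M_1E:E=(\operatorname{tr}E)^2$. This describes a thermal stress that is uncertain in $L^2(D)$. Take $H=H_0$ in all of $D$, and let $\omega$ be the unit ball. The two materials are isotropic:
$$H_iE:E=K_i(\operatorname{tr}E)^2+2\mu_i|E^d|^2,$$
where $E^d$ is the trace-free part of $E$. Put $\mu^*=2(N-1)\mu_0/N$.

**Proposition 6.1.** *Suppose that $\mu_1>\mu_0$ and $K_1+\mu^*<K_0$. Then*
$$\sigma=K_1+\mu^*<m_*,\qquad\kappa(E)=|\omega|(K_0-K_1)^2(\operatorname{tr}E)^2 .$$
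*Let $f=L_\sigma u^\circ$, where $u^\circ\in C_c^\infty(D)^N$ and $\operatorname{div}u^\circ(0)\ne0$. Then $\alpha_c:=\frac12a[u^\circ]>\mathcal C(0)$, and the following hold, with constants $c>0$ depending on $\alpha$.*

- *If $\mathcal C(0)<\alpha<\alpha_c$, the topological derivative exists. It tends to $-\infty$ as $\alpha\uparrow\alpha_c$.*
- *If $\alpha=\alpha_c$, then $J-J_\rho\sim c\,t^{2/3}$.*
- *If $\alpha>\alpha_c$, then $\psi(\sigma)<J$ and $\psi(\sigma)-J_\rho\sim c\,t^{1/2}$.*

*Proof.* Let $\nabla^aw$ be the skew part of $\nabla w$. Integration by parts gives $\int|e(w)|^2=\int\big((\operatorname{div}w)^2+|\nabla^aw|^2\big)$ on $X$. Hence
$$\begin{aligned}L^\omega_m[w]={}&(K_1+\mu^*-m)\int_\omega(\operatorname{div}w)^2+(K_0+\mu^*-m)\int_{\mathbb R^N\setminus\omega}(\operatorname{div}w)^2\\&+2\mu_0\int_{\mathbb R^N}|\nabla^aw|^2+2(\mu_1-\mu_0)\int_\omega|e(w)^d|^2 .\end{aligned}$$
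For $m=K_1+\mu^*$ this form is nonnegative. It vanishes on the field $w^\circ$ equal to $y$ in $\omega$ and to $y/|y|^N$ outside, for which $b^\omega[w^\circ]=N^2|\omega|$. This identifies $\sigma$. Since $H_0-K_0M\ge0$, we have $m_*\ge K_0>\sigma$.

If $L^\omega_\sigma[w]=0$, then $\nabla w=\gamma(y)I$ in $\omega$, and the symmetry of second derivatives forces $\gamma$ to be constant. The field $w-\gamma w^\circ$ has zero divergence and zero skew gradient on $\mathbb R^N$, so it vanishes in $X$. Thus the kernel is spanned by $w^\circ$. As $\ell_\sigma(E,w^\circ)=N|\omega|(K_1-K_0)\operatorname{tr}E$, the formula for $\kappa$ follows.

The load $f$ is smooth, so Assumption 3.1 holds, and $u_\sigma=u^\circ$. We have $\mathcal C(0)\le\frac12L_\sigma[u^\circ]<\alpha_c$, and (2.2) gives $\psi'(\sigma)=\alpha-\alpha_c$. So $\bar m-\sigma$ has the sign of $\alpha-\alpha_c$, and $\bar m\uparrow\sigma$ as $\alpha\uparrow\alpha_c$. Since $\kappa(e(u^\circ)(0))>0$, the three claims follow from Theorem 4.5 with Lemma 2.3, from Theorem 5.3, and from Theorem 5.2. □

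## Appendix A. Duality without compactness

*Proof of Proposition 2.2.* The function $\psi$ is the infimum over $u$ of the concave polynomials $mg(u)-\frac12m^2b[u]$. It is therefore concave and upper semicontinuous, hence continuous from $[0,m_*]$ into $[-\infty,\infty)$.

On $[0,m_*)$ we have $\psi(m)=m(\alpha-\frac12\langle f,u_m\rangle)$ and $\partial_mu_m=L_m^{-1}bu_m$. This gives (2.2) and
$$\psi''(m)=-b[u_m]-m\langle bu_m,L_m^{-1}bu_m\rangle .$$
If $b[u_m]=0$ for one $m$, then $u_m$ is independent of $m$ and $\psi$ is linear. Otherwise $\psi''<0$ throughout. Since $\psi'(0)=\alpha-\mathcal C(0)>0$, there is a unique maximizer $\bar m>0$, and $\psi''(\bar m)<0$ if $\bar m<m_*$.

For $m>0$ the sets $U_m$ are closed and convex. They are uniformly bounded, because $u\in U_m$ satisfies
$$a[u]=\langle f,u\rangle+mb[u]\le\langle f,u\rangle+2\alpha .$$
If $0<m\le\bar m$ and $m<m_*$, then $\psi'(m)\ge0$, which by (2.2) means that $u_m\in U_m$. If $\bar m=m_*$, any weak cluster point of $u_m$ as $m\uparrow m_*$ belongs to $U_{\bar m}$.

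By (2.1), $J\ge\psi(\bar m)$. If $\bar m<m_*$, then $\psi'(\bar m)=0$. Hence $\bar m^2b[u_{\bar m}]=2\psi(\bar m)>0$ and $j(u_{\bar m})=\psi(\bar m)$.

If $\bar m=m_*$, take $\bar u\in U_{\bar m}$ and a sequence $h_n$ with $b[h_n]=1$ and $L_{\bar m}[h_n]\to0$. By the intermediate value theorem there is a bounded real sequence $s_n$ with $\bar m^2b[\bar u+s_nh_n]=2\psi(\bar m)$. Then
$$\bar m\Phi_{\bar m}(\bar u+s_nh_n)\to\psi(\bar m),\qquad\pi_{\bar m}(\bar u+s_nh_n)\to0,$$
so $J\le\psi(\bar m)$. Finally, if $L_{m_*}$ is Fredholm, its kernel is nontrivial, since it is nonnegative and not coercive. We may then take for $h_n$ a fixed element of the kernel, which proves the last assertion. □
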